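\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\sL}{\mathsf L}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bG}{\mathbb G}
\newcommand{\Hx}{\mathcal X}
\newcommand{\Hl}{\mathcal V}
\newcommand{\Hy}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
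\newcommand{\mcL}{\mathscr L}
\newcommand{\mcF}{\mathscr F}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{A Central Limit Theorem for the Value of a\\ Fully Stochastic Primal-Dual Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal value of a convex composite problem is estimated when its functions and its linear operator are all expectations, observed through i.i.d.\ samples. The sample average approximation can be inconsistent in this setting. Two primal-dual algorithms are shown to yield a studentized estimate that is asymptotically standard normal at the rate $\sqrt n$, for each fixed problem. The main assumption is that the optimality conditions hold at one point, with square integrable subgradients and function values. The saddle points need not be unique or bounded, the domains may be random, and no further qualification condition is used. The first algorithm is recursive. It applies in finite dimension, given a mean square Lipschitz constant for the smooth part. The second stores the samples. It applies in separable Hilbert spaces, with no entropy condition, under fourth moment assumptions and Hilbert--Schmidt noise on the operator. For both, the last iterate has an optimality residual of order $n^{-1/2}$. It is also proven that no estimator is asymptotically linear on all these problems.
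\end{abstract}

\section{Introduction}

Let $\Hx$ and $\Hl$ be real separable Hilbert spaces, and consider the value
\begin{equation}\label{pb}
v=\min_{x\in\Hx}\ \sF(x)+\sG(x)+\sH(\sL x),
\end{equation}
where $\sF,\sG,\sH$ are convex and $\sL:\Hx\to\Hl$ is linear. Following Bianchi, Hachem and Salim~\cite{bhs}, the problem is called fully stochastic when
\[
\sF=\bE f(\xi,\cdot),\qquad \sG=\bE g(\xi,\cdot),\qquad
\sH^\star=\bE p(\xi,\cdot),\qquad \sL=\bE L(\xi),
\]
and the law of $\xi$ is known only through i.i.d.\ samples. Here $\sH^\star$ is the Fenchel conjugate of $\sH$. Since $g$ and $p$ may take the value $+\infty$, the model contains almost sure constraints as well as linear constraints in expectation. In finite dimension, and under regularity and growth assumptions, the averaged iterates of the algorithm of~\cite{bhs} converge to a saddle point of the Lagrangian. That result gives no rate and no way to assess the error. The purpose of this paper is to estimate $v$ with error bars of exact asymptotic level.

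The obstacle is that $v$ is not continuous in the data, even under the qualification condition of~\cite{bhs}. For instance, minimize $(x-1)^2$ subject to $(\bE\xi)x=0$, with $\xi$ standard normal. The value is $0$. If $\bE\xi$ is replaced with a sample mean, the value is almost surely $1$, whatever the sample size. We show that a Gaussian limit at the rate $\sqrt n$ can nevertheless be obtained, essentially as soon as square integrable multipliers exist. The problem is regularized at the scale $n^{-1/2}$, both in the primal-dual variable and in the random subgradients. At this scale the iterates need not converge, but their residual is $O_\bP(n^{-1/2})$ and their distance to the solution set vanishes. The bias of a linearized Lagrangian is at most the product of these two quantities.

The classical limit theorem for optimal values is due to Shapiro~\cite{shapiro}. For convex programs, it assumes compactness, Lipschitz data and a bounded set of multipliers. Its limit is a min-max of a Gaussian process, which is in general not normal unless the primal and dual solutions are unique. Recent extensions, such as~\cite{aronna,nguyen}, rest on a uniform limit theorem for the empirical objective, although even uniform convergence can fail for Lipschitz convex losses on a Hilbert ball~\cite{ssss}. The confidence bounds of~\cite{gjn} are nonasymptotic but conservative. The closest result to ours is by Voronin~\cite{voronin}, who obtains pointwise exact inference for linear programs with estimated coefficients and a nonempty bounded feasible set. His argument selects one of finitely many sets of active constraints. For linear functionals of ill-posed problems, asymptotic normality is obtained in~\cite{bennett}, for general function classes, under a source condition. To our knowledge, no Gaussian limit was available for general convex problems without uniqueness and qualification conditions.

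Several of our tools are borrowed. The recursive algorithm uses the variance reduction of~\cite{storm,root} together with an anchor. Lee and Kim~\cite{leekim} showed that such a combination has a mean square residual $O(1/n)$ when the set-valued operator is deterministic; here that operator is sampled too. Random constraints with a square integrable multiplier were smoothed in~\cite{fercoq}, with the rate $\log n/\sqrt n$ for averaged iterates. Treating the subgradients as unknowns is classical~\cite{rw,es}, and so is bounding a bias by a product of errors (see~\cite{bennett}). The sequential studentization is that of Luedtke and van der Laan~\cite{lvdl}, and the second moment bound for stable algorithms follows~\cite{fv}.

Section~\ref{sec:pb} presents the algorithms, the results and two examples. The proofs occupy Sections~\ref{sec:proof} and~\ref{sec:lin}.

\paragraph*{Some notations.}
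We set $\Hy=\Hx\times\Hl$ and write $z=(x,\lambda)$. The two components of any other $u\in\Hy$ are $u^1$ and $u^2$. Hilbert norms and operator norms are written $\|\cdot\|$, and the Hilbert--Schmidt norm is $\|\cdot\|_{\rm HS}$. The arrow $\Rightarrow$ stands for convergence in law. Unless otherwise stated, $C$ is a constant that depends only on the problem and on the tuning parameters, and that may change from line to line.

\section{Problem description and main results}\label{sec:pb}

Let $(\Xi,\mathscr G,\mu)$ be the completion of a countably generated probability space, and let $\mcL^2$ be the space of square integrable functions $\Xi\to\Hy$. Let $f,g$ on $\Xi\times\Hx$ and $p$ on $\Xi\times\Hl$ be convex normal integrands: they are jointly measurable, and proper, convex and lower semicontinuous in the second variable. The function $f(s,\cdot)$ is finite and differentiable; nonsmooth terms go into $g$. Let $L(s):\Hx\to\Hl$ be bounded and linear, with $L(\cdot)x$ measurable for each $x$. Define
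\begin{align*}
\ell(s,z)&=f(s,x)+g(s,x)-p(s,\lambda)+\ps{L(s)x,\lambda},\\
h(s,z)&=g(s,x)+p(s,\lambda),\qquad A(s,\cdot)=\partial h(s,\cdot),\\
B(s,z)&=\big(\nabla f(s,x)+L(s)^*\lambda,\ -L(s)x\big),\qquad \sB(z)=\bE_\mu B(\cdot,z).
\end{align*}
The Yosida approximation of $A$ is $A_\gamma(s,z)=\gamma^{-1}(z-\prox_{\gamma h(s,\cdot)}(z))$. It is computed from the proximity operators of $g(s,\cdot)$ and $p(s,\cdot)$.

A \emph{triple} is an element $(z,w,y)$ of $\Hy\times\mcL^2\times\mcL^2$ such that $w(s)\in A(s,y(s))$ $\mu$-a.e. Its \emph{residual} is
\begin{equation}\label{res}
r=\big(\bE_\mu w+\sB(z),\ y-z\big)\in\Hy\times\mcL^2 .
\end{equation}
The two components are the usual stationarity and consensus errors of a splitting method. Let $\cS_2$ be the set of the points $z$ that belong to a triple with zero residual. The \emph{linearized Lagrangian} of a triple is
\begin{equation}\label{Y}
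\begin{split}
Y(s)={}&f(s,x)+\ps{L(s)x,\lambda}+g(s,y^1(s))+\ps{w^1(s),x-y^1(s)}\\
&-p(s,y^2(s))-\ps{w^2(s),\lambda-y^2(s)} .
\end{split}
\end{equation}
It is finite even when $z$ lies outside the domain of $h(s,\cdot)$.

Let $(\xi_n)_{n\ge1}$ be i.i.d.\ with law $\mu$, and let $(\varepsilon_n)$ be an independent sequence of i.i.d.\ uniform signs. Put $\mcF_n=\sigma(\xi_k,\varepsilon_k:k\le n)$. A sequence is predictable if its $n$-th term is $\mcF_{n-1}$-measurable. Given $\tau>0$, set
\[
\gamma_n=\tau/\sqrt n,\qquad t_n(s,z)=A_{\gamma_n}(s,z)+B(s,z).
\]
Both algorithms start from $z_1=0$ and define predictable triples $(z_n,w_n,y_n)$.

\paragraph*{Algorithm A.}
Let $\alpha_n=0$ for $n<32$ and $\alpha_n=16/n$ otherwise. Starting from $\Sigma_1=t_1(\xi_1,0)$, iterate
\begin{equation}\label{algA}
\begin{split}
z_{n+1}&=(1-\alpha_n)z_n-\alpha_n\,\frac{\Sigma_n}{\tau\sqrt n},\\
\Sigma_{n+1}&=\Sigma_n+(n+1)\,t_{n+1}(\xi_{n+1},z_{n+1})-n\,t_n(\xi_{n+1},z_n).
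\end{split}
\end{equation}
Set $w_n(s)=A_{\gamma_n}(s,z_n)$ and $y_n(s)=z_n-\gamma_nw_n(s)$. Each sample is used in one iteration only, and a fixed number of vectors is stored.

\paragraph*{Algorithm B.}
Take $\tau=1$, and let $z_{n+1}$ be the unique solution $z$ of the strongly monotone equation
\begin{equation}\label{algB}
\sum_{i=1}^n t_n(\xi_i,z)+\sqrt n\,z=0 .
\end{equation}
Let $z_{n+1}^s$ be the solution when $\xi_n$ is replaced with $s$. Set $w_n(s)=A_{\gamma_n}(s,z^s_{n+1})$ and $y_n(s)=z^s_{n+1}-\gamma_nw_n(s)$.

\medskip
In both cases, $r_n$ is the residual of the $n$-th triple, and $Y_n$ is its linearized Lagrangian evaluated at $s=\xi_n$. Thus $w_n$ and $y_n$ have to be computed only at $\xi_n$.

The estimate of $v$ is a weighted mean of the $Y_k$. Split the positive integers into consecutive blocks, the $j$-th having length $\lceil\sqrt j\,\rceil$. Let $\hat\sigma_k^2$ be the empirical variance of the $Y_i$ over the block preceding that of $k$, with $\hat\sigma_1=0$. Fix any $\sigma_0>0$, put $\tilde\sigma_k=\max(\hat\sigma_k,\sigma_0)$, and define
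\begin{equation}\label{est}
\bar\sigma_n=\Big(\frac1n\sum_{k=1}^n\frac1{\tilde\sigma_k}\Big)^{-1},\qquad
\hat v_n=\frac{\bar\sigma_n}{n}\sum_{k=1}^n
\frac{Y_k+\varepsilon_k\sqrt{\tilde\sigma_k^2-\hat\sigma_k^2}}{\tilde\sigma_k}.
\end{equation}
The signs act only when $\hat\sigma_k<\sigma_0$, and prevent a degenerate limit. For $z\in\cS_2$, let $\sigma(z)^2$ be the variance of $\ell(\xi_1,z)$.

\begin{theorem}\label{th:main}
Assume the following.
\begin{enumerate}
\item\label{kkt} The norm $\|L\|$ is square integrable. There exist $z_\star\in\Hy$ and $\varphi_\star\in\mcL^2$ such that $f(\cdot,x_\star)$, $\nabla f(\cdot,x_\star)$, $g(\cdot,x_\star)$ and $p(\cdot,\lambda_\star)$ are square integrable, and
\[
\varphi_\star(s)\in A(s,z_\star)\quad\mu\text{-a.e.},\qquad
\bE_\mu\varphi_\star+\sB(z_\star)=0 .
\]
\item One of the following cases holds.
\begin{enumerate}[(A)]
\item The space $\Hy$ is finite dimensional,
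\begin{equation}\label{lip}
\bE_\mu\|B(\cdot,z)-B(\cdot,z')\|^2\le\beta^2\|z-z'\|^2\quad\text{for all }z,z',
\end{equation}
and Algorithm A is run with $\tau\ge64(1+\beta)$.
\item We have $f=0$ and
$\bE_\mu\big(\|L\|^4+\|\varphi_\star\|^4+\|L-\sL\|^2_{\rm HS}\big)<\infty$,
and Algorithm B is run.
\end{enumerate}
\end{enumerate}
Then:
\begin{enumerate}[(i)]
\item $\bE\|r_n\|^2=O(1/n)$. In Case (A), there is an absolute constant $C$ such that
\[
\bE\|r_n\|^2\le C\,\frac{\tau^2R^2+b^2}{n},\qquad
R^2=\|z_\star\|^2+\|\varphi_\star\|^2,\quad b^2=\bE_\mu\|B(\cdot,0)\|^2 .
\]
\item There is a predictable sequence of saddle points $\hat z_n\in\cS_2$ such that $z_n-\hat z_n\to0$ in probability and, for every uniformly bounded predictable real sequence $(c_k)$,
\begin{equation}\label{oracle}
\sum_{k=1}^nc_k\big(Y_k-\ell(\xi_k,\hat z_k)\big)=o_\bP(\sqrt n).
\end{equation}
\item $\bar\sigma_n=O_\bP(1)$, and
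\[
\frac{\sqrt n\,(\hat v_n-v)}{\bar\sigma_n}\ \Rightarrow\ \mathcal N(0,1).
\]
\item If $\sigma\ge\sigma_0$ on $\cS_2$, then (iii) remains true without the terms in $\varepsilon_k$. If in addition the saddle point is unique, then $\bar\sigma_n\to\sigma(z_\star)$ in probability.
\end{enumerate}
\end{theorem}

By (ii), the observer does as well, to first order, as one who is handed an exact saddle point before each observation. By (iii), the interval $\hat v_n\pm q\,\bar\sigma_n/\sqrt n$, with $q$ a normal quantile, has the nominal asymptotic level. By (iv), nothing is lost in regular problems when $\sigma_0$ is small enough, since $\sigma(z_\star)^2$ is the asymptotic variance of the sample average approximation in~\cite{shapiro}. The order $1/n$ in (i) cannot be improved: for $f(s,x)=(x-s)^2/2$, $g=0$ and $\Hl=\{0\}$, the first component of $r_n$ is the error in estimating a mean.

We now comment on the assumptions. Assumption~\ref{kkt} gives $f$, $g$ and $p$ integrable affine minorants, so their expectations are well defined. Integrating the subgradient inequalities shows that $z_\star$ is a saddle point and that $v=\bE_\mu\ell(\cdot,z_\star)$. Apart from the moments of the function values, this assumption is a weaker form of Assumption~3 in~\cite[Th.~2.1]{bhs}. When $g$ and $p$ are deterministic up to linear terms, it amounts to moment conditions and the existence of a saddle point. The interchange, linear regularity and growth conditions imposed on $g$ and $p$ in~\cite{bhs} are not needed. On the other hand, that paper handles a nonsmooth $f$ by subgradient steps, whereas here it must be merged with $g$. The condition $f=0$ of Case (B) is met in the same way. In finite dimension, the Hilbert--Schmidt condition follows from the other ones.

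One may ask whether another method could achieve~\eqref{oracle} with a single deterministic saddle point in place of $(\hat z_k)$. The answer is negative, already for $g(s,x)=|x-s|$, $f=0$ and $\Hl=\{0\}$. This problem satisfies the above assumptions whenever $\mu$ has a density on $[0,1]$.

\begin{theorem}\label{th:lin}
Let $v(\mu)=\min_x\int|x-s|\,\mu(ds)$. There is no sequence of real valued, possibly randomized, estimators $\tilde v_n(\xi_1,\dots,\xi_n)$ such that, for every $\mu$ with a density on $[0,1]$,
\[
\sqrt n\,(\tilde v_n-v(\mu))=\frac1{\sqrt n}\sum_{k=1}^n\psi_\mu(\xi_k)+o_\bP(1)
\]
for some centered and square integrable function $\psi_\mu$.
\end{theorem}

\begin{example}
The Markowitz problem considered in~\cite{bhs} is to minimize $\bE\ps{x,\xi}^2$ over the simplex $\Delta$, subject to $\ps{x,\bE\xi}=\mathsf c$. Here $f(s,x)=\ps{x,s}^2$, $g$ is the indicator function of $\Delta$, $L(s)=s^T$ and $p(s,\lambda)=\mathsf c\lambda$. A convex quadratic program has multipliers at each solution. Hence Case (A) applies as soon as the problem is feasible and a bound on $\bE\|\xi\|^4$ is known. The covariance may be singular, and all the assets may have mean return $\mathsf c$. Formula~\eqref{Y} reads
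\[
Y_n=\ps{x_n,\xi_n}^2+\lambda_n(\ps{x_n,\xi_n}-\mathsf c)+\gamma_n^{-1}\dist(x_n,\Delta)^2 .
\]
\end{example}

\begin{example}
Let $g(s,x)=\ps{a(s),x}$ and $p(s,\lambda)=\ps{c(s),\lambda}$, where $a$ and $c$ have means $\mathsf a$ and $\mathsf c$. Assume that $\|a\|$, $\|c\|$ and $\|L\|_{\rm HS}$ have fourth moments. Case (B) applies whenever the equations $\sL x=\mathsf c$ and $\sL^*\lambda=-\mathsf a$ have solutions, and $v$ is then the value of $\ps{\mathsf a,x}$ at the solutions of the first one. This covers instrumental variable regression in reproducing kernel Hilbert spaces with bounded kernels, where $L(s)$ has rank one. Both solutions must exist in these spaces. Beyond that, no source condition, injectivity or lower bound on the singular values of $\sL$ is required.
\end{example}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We use the following facts on Hilbert spaces~\cite{bc}. A monotone operator $\sT$ is maximal if and only if $I+\sT$ is onto. Adding a Lipschitz monotone map with full domain preserves maximality. The resolvents $J=(I+\sT)^{-1}$ of maximal monotone operators are exactly the everywhere defined maps that are firmly nonexpansive, that is,
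\[
\|Ju-Ju'\|^2+\|(u-Ju)-(u'-Ju')\|^2\le\|u-u'\|^2 .
\]
If a maximal monotone $\sT$ has zeros, they form a closed convex set, and $(I+\gamma^{-1}\sT)^{-1}u$ converges strongly to the projection of $u$ on this set as $\gamma\downarrow0$. Finally, $A_\gamma(s,\cdot)$ is $\gamma^{-1}$-Lipschitz, and $\|A_\gamma(s,z_\star)\|\le\|\varphi_\star(s)\|$.

Let $w=A_\gamma(s,z)$ and $w'=A_{(1+\kappa)\gamma}(s,z')$, with $\kappa\ge0$. Then $w\in A(s,z-\gamma w)$ and $w'\in A(s,z'-(1+\kappa)\gamma w')$. Monotonicity gives
\begin{equation}\label{coco}
\ps{w-w',z-z'}\ge\gamma\ps{w-w',w-w'-\kappa w'}
\ge\frac\gamma2\big(\|w-w'\|^2-\kappa^2\|w'\|^2\big).
\end{equation}
Note also that $B(s,\cdot)$ is monotone, and that \eqref{lip} holds in Case (B) with $\beta^2=\bE_\mu\|L\|^2$.

\subsection{An operator on $\Hy\times\mcL^2$}

For $\theta=(z,w)\in\Hy\times\mcL^2$, let $\sT(\theta)$ be the set of the residuals of all the triples $(z,w,y)$. Then
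\[
\sT(z,w)=(\bE_\mu w+\sB(z),\,-z)+\{0\}\times\mathcal A^{-1}(w),
\]
where $\mathcal A$ acts on $\mcL^2$ by applying $A(s,\cdot)$ pointwise. The operator $\mathcal A$ is maximal monotone, because the pointwise proximity operator is nonexpansive and sends $z_\star+\varphi_\star$ to $z_\star$, hence maps $\mcL^2$ into itself. The first term of $\sT$ is monotone and Lipschitz. Thus $\sT$ is maximal monotone.

Let $\cK$ be its set of zeros. It contains $\pi_\star=(z_\star,\varphi_\star)$, whose norm is $R$, and its first components form $\cS_2$. For $\rho\in\Hy$, put
\[
J_\gamma(\rho)=(I+\gamma^{-1}\sT)^{-1}(\rho,0),
\]
and let $Q(\rho)$ be the projection of $(\rho,0)$ on $\cK$. The maps $J_\gamma$ are nonexpansive and converge pointwise to $Q$, hence uniformly on compact sets. By~\eqref{res},
\begin{equation}\label{char}
(z,w)=J_\gamma(\rho)\iff w=A_\gamma(\cdot,z)\ \text{ and }\ \rho=z+\gamma^{-1}(\bE_\mu w+\sB(z)).
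\end{equation}
In that case the triple $(z,w,z-\gamma w)$ has residual $r=\gamma((\rho,0)-J_\gamma(\rho))$. Firm nonexpansiveness, used with the fixed point $\pi_\star$, gives $\|(\rho,0)-J_\gamma(\rho)\|\le\|\rho\|+R$. In particular $\|J_\gamma(0)\|\le R$, and so
\begin{equation}\label{bounds}
\|r\|\le\gamma(\|\rho\|+R),\qquad \|J_\gamma(\rho)\|\le\|\rho\|+R .
\end{equation}

Set $t_\star=\varphi_\star+B(\cdot,z_\star)$, and let $\cE$ be the closed linear span of $\cS_2-\cS_2$.

\begin{lemma}\label{lem:K}
Every $z\in\cS_2$ is a saddle point, and $\bE_\mu\ell(\cdot,z)=v$. There is a square integrable function $K\ge1$ such that, for $z,z'\in\cS_2$ and $\mu$-a.e.\ $s$,
\begin{equation}\label{env}
\begin{split}
|\ell(s,z)|&\le K(s)(1+\|z\|^2),\\
|\ell(s,z)-\ell(s,z')|&\le K(s)(1+\|z\|+\|z'\|)\|z-z'\| .
\end{split}
\end{equation}
Moreover, if $(z,\varphi)\in\cK$, then $\varphi(s)-\varphi_\star(s)\in\cE^\perp$ $\mu$-a.e.
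\end{lemma}

\begin{proof}
Let $(z,\varphi)$ and $(z',\varphi')$ be in $\cK$. Subtracting their stationarity equations and multiplying by $z-z'$ yields
\[
\bE_\mu\big[\ps{\nabla f(\cdot,x)-\nabla f(\cdot,x'),x-x'}
+\ps{\varphi^1-\varphi'^1,x-x'}+\ps{\varphi^2-\varphi'^2,\lambda-\lambda'}\big]=0 .
\]
The three terms are nonnegative, so they vanish a.e. The subgradient inequalities for $f$, $g$ and $p$ between $z$ and $z'$ are therefore equalities a.e. Taking $(z',\varphi')=\pi_\star$, we see that these three functions are integrable at $z$. Hence $z$ is a saddle point, as was $z_\star$, and has the same value. We also get
\[
\ell(s,z)=\ell(s,z_\star)+\ps{t_\star^1(s),x-x_\star}-\ps{t_\star^2(s),\lambda-\lambda_\star}
+\ps{L(s)(x-x_\star),\lambda-\lambda_\star},
\]
which implies~\eqref{env}. Finally, for $z',z''\in\cS_2$, both $\ps{\varphi(s),z'-z''}$ and $\ps{\varphi_\star(s),z'-z''}$ equal $h(s,z')-h(s,z'')$ a.e. Letting $z',z''$ range over a countable dense subset of $\cS_2$ proves the last claim.
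\end{proof}

The next lemma bounds the bias of $Y$ by a residual times a distance.

\begin{lemma}\label{lem:bias}
Let $(z,w,y)$ be a triple with residual $r$ and linearized Lagrangian $Y$, and let $\pi=(\hat z,\varphi)\in\cK$. Put $t=w+B(\cdot,z)$ and $\hat t=\varphi+B(\cdot,\hat z)$. Then
\begin{equation}\label{bias}
|\bE_\mu Y-v|\le\|r\|\,\|(z,w)-\pi\|,
\end{equation}
and for $\mu$-a.e.\ $s$,
\begin{equation}\label{point}
|Y(s)-\ell(s,\hat z)|\le(\|t(s)\|+\|\hat t(s)\|)\|z-\hat z\|+\|y(s)-z\|\,\|w(s)-\varphi(s)\| .
\end{equation}
\end{lemma}

\begin{proof}
We omit $s$. The subgradient inequalities at $\hat x$ and at $y^1$ give
\[
\ps{\varphi^1,x-\hat x}-\ps{w^1-\varphi^1,y^1-x}
\le g(y^1)+\ps{w^1,x-y^1}-g(\hat x)\le\ps{w^1,x-\hat x},
\]
and the same holds for $p$. Let $\Phi(z)=f(x)+\ps{Lx,\lambda}$. Changing one variable at a time, we find
\begin{align*}
\Phi(z)-\Phi(\hat z)&\le\ps{B^1(z),x-\hat x}-\ps{B^2(\hat z),\lambda-\hat\lambda},\\
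\Phi(z)-\Phi(\hat z)&\ge\ps{B^1(\hat z),x-\hat x}-\ps{B^2(z),\lambda-\hat\lambda}.
\end{align*}
Combining these bounds,
\begin{align*}
Y-\ell(\hat z)&\le\ps{t^1,x-\hat x}-\ps{\hat t^2,\lambda-\hat\lambda}+\ps{w^2-\varphi^2,y^2-\lambda},\\
Y-\ell(\hat z)&\ge\ps{\hat t^1,x-\hat x}-\ps{t^2,\lambda-\hat\lambda}-\ps{w^1-\varphi^1,y^1-x}.
\end{align*}
This proves~\eqref{point}. Since $\bE_\mu\hat t=0$ and $r=(\bE_\mu t,y-z)$, integration and the Cauchy--Schwarz inequality give~\eqref{bias}.
\end{proof}

\subsection{From the residual to the Gaussian limit}

\begin{proposition}\label{prop}
Let $(z_k,w_k,y_k)$ be predictable triples, and put $\theta_k=(z_k,w_k)$. Assume that:
\begin{enumerate}[label=(C\arabic*)]
\item $\sup_k\bE\big[\|\theta_k\|^2+k\|r_k\|^2+k\|z_{k+1}-z_k\|^2\big]<\infty$;
\item $\dist(\theta_k,\cK)\to0$ in probability;
\item there are random variables $\Lambda_n=O_\bP(1)$ and uniformly integrable $X_k\ge1$ such that, for all $k\le n$,
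\[
1+\|z_k\|^2\le\Lambda_n(n/k)^{1/4},\qquad 1+\|\theta_k\|^2\le\Lambda_n(n/k)^{1/4}X_k .
\]
\end{enumerate}
Then statements (ii)--(iv) of Theorem~\ref{th:main} hold.
\end{proposition}

\begin{proof}
We start with a form of dominated convergence. Let $a\in\{0,1/2\}$, and let $Z_k\ge0$ tend to zero in probability. Suppose that $(n/k)^aZ_k\le C\Lambda_n^2(n/k)^{3/4}X_k$ for all $k\le n$. Then
\begin{equation}\label{dom}
\frac1n\sum_{k\le n}(n/k)^aZ_k=o_\bP(1).
\end{equation}
Indeed, on the event $\{\Lambda_n\le\Lambda\}$, each term equals its minimum with $C\Lambda^2(n/k)^{3/4}X_k$. Consider the expectation of the average of these minima. The indices $k\le\delta n$ contribute $O(\delta^{1/4})$. The other ones contribute $o(1)$, by uniform integrability. Let $n\to\infty$, then $\delta\to0$, then $\Lambda\to\infty$.

\medskip\noindent\emph{Proof of (ii).}
Let $\pi_k=(\hat z_k,\varphi_k)$ be the projection of $\theta_k$ on $\cK$ if $\dist(\theta_k,\cK)\le1$, and let $\pi_k=\pi_\star$ otherwise. Then $d_k=\|\theta_k-\pi_k\|$ tends to zero in probability, and
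\[
d_k\le1+R+\|\theta_k\|,\qquad \|z_k-\hat z_k\|\le1+R+\|z_k\| .
\]
Write $Y_k-\ell(\xi_k,\hat z_k)=U_k+U'_k$, where $U_k$ is obtained by clipping the left side at the level given by the first term in~\eqref{point}. Then $|U_k'|$ is at most the second term. By Lemma~\ref{lem:bias} and~\eqref{lip},
\begin{gather*}
\bE[\,|U_k'|\mid\mcF_{k-1}]\le\|r_k\|d_k,\qquad
|\bE[U_k\mid\mcF_{k-1}]|\le2\|r_k\|d_k,\\
\bE[U_k^2\mid\mcF_{k-1}]\le C(1+\|\theta_k\|^2)\|z_k-\hat z_k\|^2 .
\end{gather*}
By~\eqref{dom} with $a=0$, the last quantities add up to $o_\bP(n)$. By (C1) and~\eqref{dom} with $a=1/2$,
\[
\frac1{\sqrt n}\sum_{k\le n}\|r_k\|d_k\le
\Big(\frac1n\sum_{k\le n}\sqrt{\frac nk}\;k\|r_k\|^2\Big)^{1/2}
\Big(\frac1n\sum_{k\le n}\sqrt{\frac nk}\;d_k^2\Big)^{1/2}=o_\bP(1).
\]
Lenglart's inequality~\cite[I.3.30]{js} now shows that both $\sum_{k\le n}|U'_k|$ and $\sum_{k\le n}c_k(U_k-\bE[U_k\mid\mcF_{k-1}])$ are $o_\bP(\sqrt n)$. This gives~\eqref{oracle}.

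\medskip\noindent\emph{The variance estimate.}
We claim that
\begin{equation}\label{var}
\hat\sigma_k-\sigma(\hat z_k)=o_\bP(1).
\end{equation}
Let $I$ be the block preceding that of $k$, and let $m$ be its first element. Then $|I|\to\infty$ and $k-m=O(k^{1/3})$. By (C1), $\bE\max_{m\le i\le k}\|z_i-z_m\|=O(k^{-1/6})$. Hence $\max_{i\in I}\|z_i-\hat z_m\|$ and $\|\hat z_k-\hat z_m\|$ are $o_\bP(1)$.

Apply~\eqref{point} at $s=\xi_i$ for each $i\in I$, always with $\pi=\pi_m$. The factor in front of $\|z_i-\hat z_m\|$ has a bounded second moment. The second term has expectation $O(k^{-1/2})$, so its sum over $I$ is $o_\bP(1)$. Therefore
\[
\frac1{|I|}\sum_{i\in I}\big(Y_i-\ell(\xi_i,\hat z_m)\big)^2=o_\bP(1).
\]
Given $\mcF_{m-1}$, the variables $\ell(\xi_i,\hat z_m)$, $i\in I$, are i.i.d. They have the envelope~\eqref{env}, and $\|\hat z_m\|=O_\bP(1)$. The weak law of large numbers is uniform over uniformly integrable families, so their empirical standard deviation is $\sigma(\hat z_m)+o_\bP(1)$. By~\eqref{env} again, $\sigma(\hat z_m)-\sigma(\hat z_k)=o_\bP(1)$. This proves~\eqref{var}.

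\medskip\noindent\emph{Proof of (iii) and (iv).}
By~\eqref{oracle} with $c_k=1/\tilde\sigma_k$,
\[
\frac{\sqrt n(\hat v_n-v)}{\bar\sigma_n}=\frac1{\sqrt n}\sum_{k\le n}D_k+o_\bP(1),\qquad
D_k=\frac{\ell(\xi_k,\hat z_k)-v+\varepsilon_k\sqrt{\tilde\sigma_k^2-\hat\sigma_k^2}}{\tilde\sigma_k}.
\]
Given $\mcF_{k-1}$, the variable $D_k$ is centered, with variance $1+(\sigma(\hat z_k)^2-\hat\sigma_k^2)/\tilde\sigma_k^2$. This variance tends to $1$ in probability and is at most $C(1+\|z_k\|^2)^2$. By~\eqref{dom}, the average of the first $n$ conditional variances tends to $1$ in probability. Moreover $|D_k|\le CK(\xi_k)(1+\|z_k\|^2)$. On $\{\Lambda_n\le\Lambda\}$, we thus have, for each $\delta>0$,
\[
\frac1n\sum_{k\le n}\bE\big[D_k^2\mathbf 1_{|D_k|>\delta\sqrt n}\mid\mcF_{k-1}\big]
\le C\Lambda^2\,\bE_\mu\big[K^2\mathbf 1_{C\Lambda K>\delta n^{1/4}}\big]\longrightarrow0 .
\]
The martingale central limit theorem~\cite[Cor.~3.1]{hh} gives the limit in (iii). To have a square integrable array, apply it to the sums stopped before their conditional variance exceeds $2n$.

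By~\eqref{var} and bounded convergence,
\[
\frac1{\bar\sigma_n}=\frac1n\sum_{k\le n}\frac1{\max(\sigma(\hat z_k),\sigma_0)}+o_\bP(1).
\]
The indices $k\ge n/2$ contribute at least $1/(C\Lambda_n)$, so $\bar\sigma_n=O_\bP(1)$. The same identity proves the second part of (iv). Finally, if $\sigma\ge\sigma_0$ on $\cS_2$, then $\bE[1-\hat\sigma_k^2/\tilde\sigma_k^2]\to0$. The contribution of the signs to $n^{-1/2}\sum D_k$ then tends to zero in mean square.
\end{proof}

It remains to check (C1)--(C3) for the two algorithms. The following lemma serves for both.

\begin{lemma}\label{lem:drift}
Let $V_k\ge0$ be adapted, with $\bE V_{k_0}<\infty$ and
\[
\bE[V_{k+1}\mid\mcF_k]\le\Big(1-\frac1{2k}\Big)V_k+\frac{C_0}k\qquad(k\ge k_0).
\]
Then $\bE V_k\le\max(\bE V_{k_0},2C_0)$ for $k\ge k_0$, and $\max_{k_0\le k\le n}(k/n)^{1/4}V_k=O_\bP(1)$.
\end{lemma}

\begin{proof}
The first claim follows by induction. Since $(k+1)^{1/4}(1-\frac1{2k})\le k^{1/4}$, the process
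\[
k^{1/4}V_k+C_0\sum_{j=k}^{n-1}\frac{(j+1)^{1/4}}j,\qquad k_0\le k\le n,
\]
is a nonnegative supermartingale. Its initial mean is $O(n^{1/4})$, and the maximal inequality gives the second claim.
\end{proof}

\subsection{Algorithm A}\label{sec:A}

Write $t_n$ for the element $t_n(\cdot,z_n)$ of $\mcL^2$, and put $\Delta t=t_{n+1}-t_n$ and $\Delta w=w_{n+1}-w_n$. Let $M_n=\Sigma_n-n\bE_\mu t_n$. By~\eqref{algA}, the increment $\nu=M_{n+1}-M_n$ is $(t_n+(n+1)\Delta t)(\xi_{n+1})$ minus its conditional mean given $\mcF_n$. Define
\[
u_n=z_n+\frac{\Sigma_n}{\tau\sqrt n},\qquad e_n=\frac{M_n}{\tau\sqrt n},\qquad
V_n=\|u_n\|^2+\|e_n\|^2 .
\]
Then $z_{n+1}-z_n=-\alpha_nu_n$. By~\eqref{char} and~\eqref{bounds},
\begin{equation}\label{thetaV}
\theta_n=J_{\gamma_n}(u_n-e_n),\qquad
\max\big(\|\theta_n\|^2,\ \gamma_n^{-2}\|r_n\|^2\big)\le2R^2+4V_n .
\end{equation}

Fix $n\ge32$. Put $\alpha=\alpha_n\le1/2$, $\gamma=\gamma_{n+1}$, $\kappa=\gamma_n/\gamma-1\le1/(2n)$, and $q=1+\kappa-\alpha\in[1/2,1]$. Writing the identity $\gamma_nu_n=\gamma_nz_n+\bE_\mu t_n+M_n/n$ at times $n$ and $n+1$, we obtain
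\[
u_{n+1}=G+G'+\frac{\nu}{\tau\sqrt{n+1}},\qquad
e_{n+1}=\sqrt{\frac n{n+1}}\,e_n+\frac{\nu}{\tau\sqrt{n+1}},
\]
where $G=qu_n+\gamma^{-1}\bE_\mu\Delta t$ and $G'=-\kappa z_n-e_n/\sqrt{n(n+1)}$ are $\mcF_n$-measurable.

By~\eqref{coco} and the monotonicity of $\sB$,
\[
-\alpha\ps{\bE_\mu\Delta t,u_n}\ge\frac\gamma2\big(\|\Delta w\|^2-\kappa^2\|w_n\|^2\big).
\]
Consequently
\[
\|G\|^2\le q^2\|u_n\|^2-\frac n{32}\|\Delta w\|^2+\frac{\|w_n\|^2}{64n}+\frac{n+1}{\tau^2}\|\Delta t\|^2 .
\]
The negative term will absorb the noise of the sampled proximity operators. We also have
\[
\|G'\|^2\le\frac{\|z_n\|^2}{2n^2}+\frac{2\|e_n\|^2}{n^2},\qquad
\frac{\bE[\|\nu\|^2\mid\mcF_n]}{\tau^2(n+1)}\le\frac{2\|t_n\|^2}{\tau^2n}+\frac{2(n+1)}{\tau^2}\|\Delta t\|^2 .
\]
Now use $\|G+G'\|^2\le(1+\alpha)\|G\|^2+(1+\alpha^{-1})\|G'\|^2$, together with
\[
1+\alpha\le\frac32,\qquad 1+\alpha^{-1}\le\frac{3n}{32},\qquad
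(1+\alpha)q^2\le q+\frac32\kappa\le1-\frac{14}n .
\]
Since $\frac n{n+1}-\frac3{16}\ge\frac34$ and $\frac{11}2(n+1)\le6n$, we get
\begin{align*}
\bE[V_{n+1}\mid\mcF_n]\le V_n&-\frac{14}n\|u_n\|^2-\frac3{4n}\|e_n\|^2-\frac n{32}\|\Delta w\|^2\\
&+\frac3{64n}\|\theta_n\|^2+\frac{6n}{\tau^2}\|\Delta t\|^2+\frac4{\tau^2n}\|t_n\|^2 .
\end{align*}
By~\eqref{lip}, $\|\Delta t\|\le\|\Delta w\|+\beta\alpha\|u_n\|$ and $\|t_n\|\le b+(1+\beta)\|\theta_n\|$. As $\tau\ge64(1+\beta)$, this implies
\[
\frac{6n}{\tau^2}\|\Delta t\|^2\le\frac n{32}\|\Delta w\|^2+\frac{\|u_n\|^2}n,\qquad
\frac4{\tau^2}\|t_n\|^2\le\frac{8b^2}{\tau^2}+\frac{\|\theta_n\|^2}{64}.
\]
The total coefficient of $\|\theta_n\|^2$ is thus $1/(16n)$. With~\eqref{thetaV}, we conclude that
\[
\bE[V_{n+1}\mid\mcF_n]\le\Big(1-\frac1{2n}\Big)V_n+\frac1n\Big(\frac{R^2}8+\frac{8b^2}{\tau^2}\Big).
\]

For $n\le32$ we have $z_n=0$ and $\gamma_n\ge1$, so $\|t_n\|\le\|\varphi_\star\|+\|z_\star\|+b$. Hence $\bE V_n\le C(R^2+b^2/\tau^2)$ for these $n$, with $C$ absolute. Lemma~\ref{lem:drift} extends this bound to all $n$. With~\eqref{thetaV} and $z_{n+1}-z_n=-\alpha_nu_n$, this proves (i) and (C1). The second claim of the lemma gives (C3) with $X_k=1$.

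Finally, $u_n-e_n$ is bounded in probability, and hence tight, since $\Hy$ is finite dimensional. As $J_{\gamma_n}\to Q$ uniformly on compact sets, $\theta_n-Q(u_n-e_n)\to0$ in probability. This is (C2).

\subsection{Algorithm B}

Here $B(s,z)=B(s)z$, where $B(s)$ is skew-adjoint with norm $\|L(s)\|$. Let $\mu_n$ be the empirical measure, and let $\bG_n=\sqrt n(\mu_n-\mu)$. Endow $\Hy\times\Hy^n$ with the norm given by
\[
\|(z,w)\|_n^2=\|z\|^2+\frac1n\sum_{i\le n}\|w_i\|^2 .
\]
A function of $s$ is identified with its values at $\xi_1,\dots,\xi_n$. Let $\sT^{(n)}$ and $J^{(n)}$ be the analogues of $\sT$ and $J_{\gamma_n}$ for $\mu_n$. The operator $\sT^{(n)}$ is maximal monotone, and~\eqref{char} holds for $J^{(n)}$. Put
\[
\bar z=z_{n+1},\qquad \bar w_i=A_{\gamma_n}(\xi_i,\bar z),\qquad
a_i=\bar w_i+B(\xi_i)\bar z,\qquad \bar\theta_n=(\bar z,(\bar w_i)_{i\le n}).
\]
Equation~\eqref{algB} reads $\sum_ia_i=-\sqrt n\,\bar z$, that is, $\bar\theta_n=J^{(n)}(0)$. Note that $\bar w_n=w_n(\xi_n)$, and that $\bar z$ is a symmetric function of the samples.

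\medskip\noindent\emph{Step 1: moments.}
We have $-\gamma_n\bar\theta_n\in\sT^{(n)}(\bar\theta_n)$ and $(\gamma_n\bG_nt_\star,0)\in\sT^{(n)}(\pi_\star)$. By monotonicity,
\begin{equation}\label{mom}
\|\bar\theta_n-\pi_\star\|_n\le\|\pi_\star\|_n+\|\bG_nt_\star\| .
\end{equation}
Hence $\sup_n\bE\|\bar\theta_n\|_n^4<\infty$. Let $n\ge2$. By exchangeability, $\bE\|\bar w_i\|^2\le C$ and
\[
\bE\big[\|B(\xi_1)\|^2\|\bar w_2\|^2\big]
\le2\,\bE\Big[\|\bar\theta_n\|_n^2\,\frac1n\sum_i\|B(\xi_i)\|^2\Big]\le C .
\]
The Cauchy--Schwarz inequality also bounds $\bE[(1+\|B(\xi_1)\|^2)\|B(\xi_2)\|^2\|\bar z\|^2]$. Thus
\begin{equation}\label{moma}
\bE\big[(1+\|B(\xi_1)\|^2)\|a_2\|^2\big]\le C .
\end{equation}

\medskip\noindent\emph{Step 2: stability.}
Let primes refer first to the problem with $n-1$ samples, whose solution is $z_n$. Subtract the two equations~\eqref{algB}, multiply by $\bar z-z_n$, and apply~\eqref{coco} with $\kappa\le1/n$. This gives
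\[
\sqrt n\,\|\bar z-z_n\|^2\le(\|a_n\|+\|z_n\|)\|\bar z-z_n\|+\frac1{2n^{5/2}}\sum_{i<n}\|\bar w'_i\|^2 ,
\]
and therefore
\begin{equation}\label{incr}
\bE\|z_{n+1}-z_n\|^2\le C/n .
\end{equation}

From now on, primes refer to the problem with $n$ samples in which $\xi_2$ is replaced with an independent copy. The same argument with $\kappa=0$ gives
\[
\frac1{2\sqrt n}\sum_{i\ne2}\|\bar w_i-\bar w_i'\|^2+\sqrt n\,\|\bar z-\bar z'\|^2
\le\|a_2-a_2'\|\,\|\bar z-\bar z'\| .
\]
It follows that $\sum_{i\ne2}\|\bar w_i-\bar w_i'\|^2+n\|\bar z-\bar z'\|^2\le\|a_2-a_2'\|^2$. The $n-1$ terms of the sum have the same law. With~\eqref{moma}, we deduce
\begin{equation}\label{stab}
\bE\|a_1-a_1'\|^2\le C/n .
\end{equation}

\medskip\noindent\emph{Step 3: the residual.}
Let $P_i$ denote integration with respect to $\xi_i$ alone. The $P_i$ are commuting orthogonal projections on the square integrable random vectors. For $i\ne j$, \eqref{stab} gives $\bE\|(I-P_j)a_i\|^2\le C/n$, whence
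\[
\bE\ps{(I-P_i)a_i,(I-P_j)a_j}=\bE\ps{(I-P_j)a_i,(I-P_i)a_j}\le C/n .
\]
The diagonal terms are bounded, so $\bE\|\frac1n\sum_i(a_i-P_ia_i)\|^2\le C/n$. As $\frac1n\sum_ia_i=-\bar z/\sqrt n$, we get $\bE\|\frac1n\sum_iP_ia_i\|^2\le C/n$.

Each $P_ia_i$ is the same symmetric function of $(\xi_j)_{j\ne i}$. For $i<n$, the difference $P_na_n-P_ia_i$ thus has the law of $P_1(a_1-a_1')$. By~\eqref{stab}, it follows that $\bE\|P_na_n\|^2\le C/n$. Now
\begin{align*}
\bE_\mu w_n+\sB(z_n)&=P_na_n-P_n\big[B(\xi_n)(z_{n+1}-z_n)\big],\\
y_n(\xi_n)-z_n&=z_{n+1}-z_n-\gamma_n\bar w_n .
\end{align*}
The last term of the first line has squared norm at most $\beta^2P_n\|z_{n+1}-z_n\|^2$. By~\eqref{incr}, $\bE\|r_n\|^2\le C/n$. This proves (i) and (C1).

\medskip\noindent\emph{Step 4: comparison with one point of $\cK$.}
No uniform law of large numbers is available to prove (C2). We compare $\bar\theta_n$ with finitely many deterministic points instead.

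Let $\mathcal H$ be the Hilbert space of the pairs $\chi=(W,N)$, where $W\in\Hy$ and $N$ is a skew-adjoint Hilbert--Schmidt operator on $\Hy$. Put
\[
\Gamma_n=(W_n,N_n)=(\bG_n\varphi_\star,\bG_nB)\in\mathcal H .
\]
By the central limit theorem in Hilbert spaces~\cite[Ch.~10]{lt}, $\Gamma_n$ converges in law to a Gaussian vector $\Gamma$ with the same second moment. In particular, $\|\Gamma_n\|^2$ is uniformly integrable.

Fix $\chi=(W,N)\in\mathcal H$. The $\Hy$-component of $Q$ is a firmly nonexpansive map of $\Hy$, so it equals $(I+\mathsf M)^{-1}$ for a maximal monotone operator $\mathsf M$. Let
\[
\zeta=(I+\mathsf M+N)^{-1}(-W),\qquad \rho=-W-N\zeta .
\]
Then $\pi^\chi:=Q(\rho)$ has the form $(\zeta,\varphi)$. The projection inequality and the skew-adjointness of $N$ give
\[
\|\pi^\chi-\pi_\star\|^2\le\ps{(\rho,0)-\pi_\star,\pi^\chi-\pi_\star}
\le(R+\|W+Nz_\star\|)\,\|\pi^\chi-\pi_\star\| ,
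\]
so that $\|\zeta\|\le C(1+\|\chi\|)$. We claim that, with $C$ independent of $\chi$,
\begin{equation}\label{one}
\|\bar\theta_n-\pi^\chi\|_n\le C(1+\|\chi\|)\|\Gamma_n-\chi\|+o_{L^2}(1),
\end{equation}
where $o_{L^2}(1)$ denotes a term that tends to zero in mean square.

Fix $e\in\cE^\perp$. The scalar product with $e$ is constant on $\cS_2$, so $Q(\rho-e)=\pi^\chi$. The deterministic points $\tilde\theta_n=(\tilde z_n,\tilde w_n)=J_{\gamma_n}(\rho-e)$ therefore converge to $\pi^\chi$. Applying~\eqref{char} to $\mu$ and to $\mu_n$, we see that $\tilde\theta_n=J^{(n)}(\rho_n)$, where
\begin{align*}
\rho_n&=\rho-e+\bG_n\tilde w_n+N_n\tilde z_n\\
&=(W_n-W)+(N_n-N)\zeta+\big(\bG_n(\varphi-\varphi_\star)-e\big)
+\bG_n(\tilde w_n-\varphi)+N_n(\tilde z_n-\zeta).
\end{align*}
The last two terms are $o_{L^2}(1)$, and so is $\|\tilde\theta_n-\pi^\chi\|_n$. As $J^{(n)}$ is nonexpansive, $\|\bar\theta_n-\tilde\theta_n\|_n\le\|\rho_n\|$. Minimizing over $e$ in a finite set $F\subset\cE^\perp$, we obtain~\eqref{one} up to the additional term $\dist(\bG_n(\varphi-\varphi_\star),F)$.

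By Lemma~\ref{lem:K}, $\bG_n(\varphi-\varphi_\star)$ takes its values in $\cE^\perp$. It converges in law, and its squared norm is uniformly integrable. The limiting mean square of the additional term can thus be made arbitrarily small by enlarging $F$. This proves~\eqref{one}.

\medskip\noindent\emph{Step 5: discretization.}
Fix $\eta>0$ and a dense sequence $(\chi_j)$ in $\mathcal H$. Around each $\chi_j$, choose an open ball whose boundary is negligible for the law of $\Gamma$, with radius between $\eta/(2+2\|\chi_j\|)$ and $\eta/(1+\|\chi_j\|)$. These balls cover $\mathcal H$. Keep finitely many of them, whose union $O$ satisfies $\bE[\|\Gamma\|^2\mathbf 1_{\Gamma\notin O}]\le\eta^2$. For $\chi\in O$, let $[\chi]$ be the center of the first kept ball that contains $\chi$. For $\chi\notin O$, let $[\chi]=0$. Then
\[
(1+\|[\chi]\|)\,\|\chi-[\chi]\|\le\eta+\|\chi\|\mathbf 1_{\chi\notin O}.
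\]
The map $[\cdot]$ takes finitely many values. Writing $\pi^{[\Gamma_n]}=(\zeta_n,\phi_n)$ and applying~\eqref{one} to each of these values, we get
\[
\limsup_n\bE\|\bar\theta_n-\pi^{[\Gamma_n]}\|_n^2\le C\eta^2 ,
\]
with $C$ independent of $\eta$. Since $\Gamma_n$ is symmetric in the samples, this expectation equals
\[
\bE\big[\|z_{n+1}-\zeta_n\|^2+\|w_n(\xi_n)-\phi_n(\xi_n)\|^2\big].
\]

We have $(\Gamma_n,\Gamma_{n-1})\Rightarrow(\Gamma,\Gamma)$, and $[\cdot]$ is almost surely locally constant at $\Gamma$. Hence $\bP([\Gamma_n]\ne[\Gamma_{n-1}])\to0$. As only finitely many elements of $\cK$ are involved, $(\zeta_n,\phi_n)$ can be replaced with $(\zeta_{n-1},\phi_{n-1})$ at the cost of an $o_{L^2}(1)$ error. By~\eqref{incr}, $z_{n+1}$ can likewise be replaced with $z_n$. Integrating with respect to $\xi_n$, we arrive at
\[
\limsup_n\bE\|\theta_n-\pi^{[\Gamma_{n-1}]}\|^2\le C\eta^2 .
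\]
Since $\eta$ is arbitrary, (C2) holds. For each $\eta$ the approximating sequence is bounded, so $X_k=1+\|\theta_k\|^2$ is uniformly integrable.

To obtain (C3), it only remains to bound $z_k$, for which we use~\eqref{mom}. By the strong law of large numbers, $\sup_k\|\pi_\star\|_k<\infty$ almost surely. The sequence $V_k=\|\bG_kt_\star\|^2$ satisfies
\[
\bE[V_{k+1}\mid\mcF_k]=\frac{kV_k+\|t_\star\|^2}{k+1},
\]
so Lemma~\ref{lem:drift} applies to it. Thus (C3) holds, and Theorem~\ref{th:main} is proven.

\section{Proof of Theorem~\ref{th:lin}}\label{sec:lin}

Suppose that such estimators exist. Let $\mathcal D$ be the set of the laws with a density on $[0,1]$, endowed with the $L^1$ distance. It is a complete metric space, on which $v(\cdot)$ is Lipschitz. For each integer $j\ge1$, consider
\[
O_j=\big\{\mu\in\mathcal D:\ \bP_\mu\big(\sqrt n\,|\tilde v_n-v(\mu)|>j\big)>1/2\ \text{ for some }n\big\}.
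\]
For fixed $n$, this probability is lower semicontinuous in $\mu$, so $O_j$ is open. We show that $O_j$ is dense.

Say that $\mu$ has a gap if $\mu([0,a])=\mu([b,1])=1/2$ for some $a<b$. Such laws are dense in $\mathcal D$, as one sees by removing the mass between the quantiles of orders $1/2\pm\delta$ and renormalizing. Fix one of them, and let $\bar s$ be its mean. Let $u=-1$ on $[0,a]$ and $u=1$ on $(a,1]$. For $x\in[a,b]$, we have $\int|x-s|\,\mu(ds)=v(\mu)$, and $u(s)|x-s|=s-x$ $\mu$-a.e.

Given $m>0$ and $n\ge m^2$, put $\mu_n^\pm=(1\pm mu/\sqrt n)\mu$. Testing the points $x=b$ and $x=a$ gives
\[
\sqrt n\,(v(\mu_n^+)-v(\mu))\le m(\bar s-b),\qquad
\sqrt n\,(v(\mu_n^-)-v(\mu))\le m(a-\bar s).
\]
Let $\varrho=\int\psi_\mu u\,d\mu$, and let $Z$ be a centered normal variable with variance $\int\psi_\mu^2\,d\mu$. By Le Cam's third lemma~\cite[Ch.~6]{vdv}, $\sqrt n(\tilde v_n-v(\mu))\Rightarrow Z\pm m\varrho$ under $\mu_n^\pm$. Hence, under $\mu_n^\pm$, the error $\sqrt n(\tilde v_n-v(\mu_n^\pm))$ is bounded below by a variable whose limit in law is, respectively,
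\[
Z+m(\varrho-\bar s+b)\qquad\text{or}\qquad Z+m(\bar s-a-\varrho).
\]
The two shifts add up to $m(b-a)$, so one of them is at least $m(b-a)/2$. Taking $m$ large, we get $\mu_n^\pm\in O_j$ for one of the signs and all large $n$. Since $\mu_n^\pm\to\mu$, the set $O_j$ is dense.

By Baire's theorem, some $\mu$ belongs to every $O_j$. Under this law, the sequence $\sqrt n(\tilde v_n-v(\mu))$ is not tight. This contradicts the assumed expansion, and Theorem~\ref{th:lin} is proven.

\begin{remark}
The limit in Theorem~\ref{th:main} holds for each fixed problem. It is not claimed to be uniform in $\mu$; obstructions to uniform inference are known for linear programs~\cite{voronin} and for ill-posed inverse problems~\cite{graham}. The iterates are shown to approach the set of saddle points in probability, and their almost sure convergence is not claimed. Finally, Section~\ref{sec:A} uses the finite dimension only to prove (C2). The residual bound for Algorithm A therefore holds in any separable Hilbert space, but we do not know whether its Gaussian limit does.
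\end{remark}

\end{document}
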